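\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\XC}{\mathcal{X}}
\newcommand{\NC}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{Separable QCQPs with Small Blocks:\\
Exact SDP Relaxations for Most Right-Hand Sides}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We study the semidefinite programming relaxation (SDPR) of a separable
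quadratically constrained quadratic program (QCQP) whose blocks are joined by
$m$ coupling constraints. The SDPR is known to be exact if each block has an
exact SDPR under all $m$ constraints. We show that exactness under a single
constraint is enough for most right-hand sides, in every region that is large
compared with one block. Suppose that each block has an exact SDPR under any
$\kappa\ge1$ linear combinations of the coupling constraints, and that its
contribution to these constraints lies in a ball of radius $r$. If Gaussian
noise of standard deviation $\sigma$ is added to an arbitrary right-hand side,
then the SDPR is inexact with probability at most
$m\,(224\,m^{3/2}r/(\kappa^2\sigma))^\kappa$. All other data are arbitrary,
and the bound depends neither on the number of blocks nor on their dimensions.
Homogeneous blocks with a norm constraint have $\kappa=1$ over the reals and
$\kappa=2$ over the complex numbers. A converse shows that the exponent is
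optimal for every block. The proof combines the Morse inequalities with
analytic continuation in the size of a block. It applies equally to the
Lagrangian duality gap of general separable problems.
\end{abstract}

\section{Introduction}\label{sec:intro}

The semidefinite programming relaxation (SDPR) of a quadratically constrained
quadratic program (QCQP) is called \emph{exact} if the two problems have the
same optimal value. An infeasible problem has the value $+\infty$. Three
standard reasons for exactness are
\begin{description}
\item[(a)] convexity of the objective and constraint functions,
\item[(b)] a suitable sign pattern of their coefficients \cite{KK,SL},
\item[(c)] a small number of constraints, which forces a solution of low rank
\cite{Barvinok,HP,Pataki}.
\end{description}
Kojima, Kim and Arima \cite{KKA} combine such problems by a \emph{horizontal
connection}, which adds up the objective and constraint functions of sub-QCQPs
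in disjoint variables. They prove that the connection is exact if the
sub-QCQPs are exact whatever right-hand sides are allocated to them. An
extension to overlapping variables is given in \cite{KKA2}.

This hypothesis fails for many large separable systems. Consider homogeneous
sub-QCQPs with one norm constraint each, such as transmitters with individual
power limits. The rank bounds behind (c), including \cite[Theorem~4.4]{KKA},
guarantee exactness for one coupling constraint in the real case. The complex
rank bound \cite{HP} allows two. With one more coupling constraint exactness
can fail, however many sub-QCQPs are connected (Example~\ref{ex:chain}). The
Shapley--Folkman lemma then bounds the size of the gap \cite{AE,Starr}, but
does not tell us when the gap is zero. We show that it is zero for most
right-hand sides, for any number of coupling constraints. Thus a horizontal
connection can create exactness that none of its sub-QCQPs has.

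More precisely, for $0\le p\le\hat p$ let $U^p$ be a subset of $\R^{n^p}$ or
$\C^{n^p}$ defined by finitely many quadratic equalities and inequalities,
which we call \emph{local constraints}. We assume throughout that their
semidefinite relaxation is feasible and bounded. A ball constraint ensures
boundedness. Let $f^p_0,\ldots,f^p_m$ be real-valued quadratic functions, and
write $f^p=(f^p_1,\ldots,f^p_m)$. The horizontal connection of the sub-QCQPs
$(U^p,f_0^p,f^p)$ is
\begin{equation}\label{eq:QCQP}
\zeta(\gamma)=\min\left\{\sum_{p=0}^{\hat p}f^p_0(u^p):\ u^p\in U^p,\
\sum_{p=0}^{\hat p}f^p_k(u^p)\trianglelefteq_k\gamma_k\ (1\le k\le m)\right\},
\end{equation}
where each $\trianglelefteq_k$ is one of $\le$, $=$, $\ge$. Let $\eta(\gamma)$
be the value of its SDPR, and let
\[
\NC=\{\gamma\in\R^m:\eta(\gamma)<\zeta(\gamma)\}
\]
be the set of inexact right-hand sides. It includes those for which the SDPR
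is feasible and the QCQP is not.

For an integer $\kappa\ge0$, we say that sub-QCQP $p$ is
\emph{$\kappa$-exact} if the SDPR of
\begin{equation}\label{eq:test}
\min\left\{f^p_0(u)-\lambda^Tf^p(u):\ u\in U^p,\ Mf^p(u)=\delta\right\}
\end{equation}
is exact for all $\lambda\in\R^m$, $M\in\R^{\kappa\times m}$ and
$\delta\in\R^\kappa$. This condition involves one sub-QCQP and $\kappa$
constraints, however large $m$ is.

\begin{theorem}\label{thm:main}
Let $\kappa\ge1$ and $r>0$. Assume that
\begin{description}
\item[(I)] the SDPR of
$\min\{f^0_0(u):u\in U^0,\ f^0_k(u)\trianglelefteq_k\delta_k\ (1\le k\le m)\}$
is exact for every $\delta\in\R^m$, and
\item[(II)] for $1\le p\le\hat p$, sub-QCQP $p$ is $\kappa$-exact and
$f^p(U^p)$ lies in a Euclidean ball of radius $r$.
\end{description}
Let $g$ be a standard Gaussian vector in $\R^m$. Then, for every
$\bar\gamma\in\R^m$ and $\sigma>0$,
\begin{equation}\label{eq:main}
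\Prob\{\bar\gamma+\sigma g\in\NC\}\ \le\
m\left(\frac{224\,m^{3/2}}{\kappa^2}\cdot\frac r\sigma\right)^{\kappa}.
\end{equation}
If $\kappa\ge m$, then $\NC$ is empty.
\end{theorem}

Sub-QCQP $0$ may be absent, that is, all its functions may be zero. It may
also be an arbitrarily large connection of problems from classes (a) and (b).
The last assertion is the preservation theorem of \cite{KKA} in the present
setting. The new assertion is \eqref{eq:main}.

The bound \eqref{eq:main} does not involve $\hat p$, the dimensions $n^p$, the
objective functions or the center $\bar\gamma$. No genericity and no
constraint qualification is assumed, and the local constraints are not
perturbed. When $\hat p$ sub-QCQPs of comparable size share the resources,
$\bar\gamma$ is typically of order $\hat p\,r$. For fixed $m$, a relative
perturbation of order $1/\hat p$ then gives exactness with any prescribed
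probability less than one. Corollary~\ref{cor:ball} gives a deterministic
version, which bounds the density of $\NC$ in every large ball.

The second theorem shows that $\kappa$-exactness is the right hypothesis for
each individual sub-QCQP.

\begin{theorem}\label{thm:converse}
Let $\kappa\ge0$, and let $(U,f_0,f)$ be a sub-QCQP that is $\kappa$-exact but
not $(\kappa+1)$-exact. Then there are $M\in\R^{(\kappa+1)\times m}$ and
$c_0>0$ with the following property. For every $\sigma\ge1$, some horizontal
connection of sub-QCQPs of the form $(U,f_0-(\lambda^p)^Tf,Mf)$ through
$\kappa+1$ equality constraints satisfies
\[
\Prob\{\bar\gamma+\sigma g\in\NC\}\ \ge\ c_0\,\sigma^{-\kappa}
\]
for some $\bar\gamma\in\R^{\kappa+1}$, where $g$ is standard Gaussian in
$\R^{\kappa+1}$.
\end{theorem}

The sub-QCQPs in Theorem~\ref{thm:converse} are $\kappa$-exact, and their
radius does not depend on $\sigma$. Hence the worst-case probability of
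inexactness decays precisely like $\sigma^{-\kappa}$, where $\kappa$ is the
number of constraints under which a single sub-QCQP stays exact. For
$\kappa=0$, as with $0$--$1$ variables, it does not decay at all.

Earlier work on large separable problems is mainly concerned with the size of
the gap. The estimate of Aubin and Ekeland \cite{AE} has been refined in
\cite{KCA,UB}, among others, and Dey and Xu \cite{DX} obtain asymptotically
vanishing errors under smoothness hypotheses. The volume deficit of Minkowski
sums \cite{FMMZ} measures the part of $\NC$ where \eqref{eq:QCQP} is
infeasible, taken over all right-hand sides. Exactness with high probability
is known for certain QCQPs with random data matrices and many variables
\cite{BY,WKK}. The set of objective functions with an exact SDPR is studied in
\cite{CHS}. Our model of worst-case data with a small random perturbation is
that of smoothed analysis \cite{ST}. To our knowledge, no earlier result
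bounds the local density of $\NC$ uniformly in the number of sub-QCQPs.

This uniformity is the main difficulty, since a bound for each sub-QCQP would
have to be summed over arbitrarily many of them. We consider instead the
Jacobian $L_p$ of the share of $\gamma$ that a regularized SDPR allocates to
sub-QCQP $p$. The traces of these matrices add up to at most $m$, and
inexactness forces one of them to have $\kappa+1$ eigenvalues close to $1$.
Scaling sub-QCQP $p$ by $1+t$ changes volumes in the space of right-hand sides
by the factor $\det(I+tL_p)$. For negative $t$, the Morse inequalities control
this change in terms of $\tr L_p$ alone. Analytic continuation carries the
estimate to positive $t$, where it bounds the probability that $\kappa+1$
eigenvalues are large.

Section~\ref{sec:sdpr} describes the SDPR and its value functions, and
Section~\ref{sec:proof} proves Theorem~\ref{thm:main}.
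Section~\ref{sec:classes} gives classes of $\kappa$-exact sub-QCQPs and proves
Theorem~\ref{thm:converse}. Two examples follow in Section~\ref{sec:examples},
and concluding remarks in Section~\ref{sec:conclusion}.

\section{The SDPR and its value functions}\label{sec:sdpr}

If all functions defining sub-QCQP $p$ are homogeneous, put $x=u^p$. Otherwise
put $x=(u^p,1)$. Each of these functions is then a linear function of the
symmetric or Hermitian matrix $X=xx^*$, and we write
$f^p_k(u^p)=\langle B^p_k,X\rangle$. In the inhomogeneous case, the condition
that the last diagonal entry of $X$ equals $1$ is counted as a local
constraint. Let $\XC^p$ be the set of positive semidefinite matrices that
satisfy the local constraints. By our standing assumption it is nonempty and
compact. The SDPR of \eqref{eq:QCQP} is
\begin{equation}\label{eq:SDPR}
\eta(\gamma)=\min\left\{\sum_{p=0}^{\hat p}\langle B^p_0,X^p\rangle:\
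X^p\in\XC^p,\ \sum_{p=0}^{\hat p}\langle B^p_k,X^p\rangle
\trianglelefteq_k\gamma_k\ (1\le k\le m)\right\}.
\end{equation}
Requiring every $X^p$ to have rank at most one gives back \eqref{eq:QCQP}.

For $p\ge1$, let $Z^p\subset\R^m\times\R$ be the image of $\XC^p$ under
\[
X\mapsto(y,v)=\bigl((\langle B^p_k,X\rangle)_{k=1}^m,\ \langle B^p_0,X\rangle\bigr),
\]
and let $S^p\subset Z^p$ be the image of its matrices of rank at most one.
Both sets are compact, and $Z^p$ is convex. Sub-QCQP $p$ is $\kappa$-exact if
and only if every problem
\begin{equation}\label{eq:test2}
\text{minimize } v-\lambda^Ty\quad\text{subject to } My=\delta
\qquad(M\in\R^{\kappa\times m})
\end{equation}
has the same value over $S^p$ as over $Z^p$. Since $M$ may have zero rows,
$\kappa$-exactness implies $\kappa'$-exactness for $\kappa'\le\kappa$. Define
\[
\zeta^p(y)=\min\{v:(y,v)\in S^p\},\qquad
\eta^p(y)=\min\{v:(y,v)\in Z^p\},\qquad
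K^p=\{y:\eta^p(y)<\infty\}.
\]
For a $0$-exact sub-QCQP, letting $\lambda$ tend to infinity along rays shows
that $K^p$ and $f^p(U^p)$ have the same support function. Under (II), $K^p$
therefore lies in a ball of radius $r$.

For $p=0$, let $\zeta^0(\delta)$ and $\eta^0(\delta)$ be the values of the
problem in (I) and of its SDPR. These two functions absorb the relations
$\trianglelefteq_k$, so that, as in the bilevel formulation of \cite{KKA},
\begin{equation}\label{eq:alloc}
\zeta(\gamma)=\min_{y^0+\cdots+y^{\hat p}=\gamma}\ \sum_{p=0}^{\hat p}\zeta^p(y^p),
\qquad
\eta(\gamma)=\min_{y^0+\cdots+y^{\hat p}=\gamma}\ \sum_{p=0}^{\hat p}\eta^p(y^p).
\end{equation}
We call $(y^0,\ldots,y^{\hat p})$ an \emph{allocation}. By compactness, all
functions in \eqref{eq:alloc} are lower semicontinuous and bounded below, and
finite minima are attained. In particular, $\NC$ is a Borel set. Each $\eta^p$
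is a proper convex function with $\eta^p\le\zeta^p$, and (I) says that
$\eta^0=\zeta^0$.

\begin{remark}\label{rem:general}
The proofs of Theorems~\ref{thm:main} and \ref{thm:converse} use only the
properties listed in this section. They hold for arbitrary compact sets
$S^p\subset Z^p$ with $Z^p$ convex. For example, the rank bound one may be
replaced by a rank bound $d$. One may also take for $S^p$ the joint range of
continuous functions on any compact set, with $Z^p=\conv S^p$. In that case
$\eta(\gamma)$ is the value of the Lagrangian dual, and \eqref{eq:main} bounds
the probability of a nonzero duality gap.
\end{remark}

For an $m\times m$ matrix $L$, we denote by $e_j(L)$ the $j$th elementary
symmetric function of its eigenvalues. Thus
$\det(I+tL)=\sum_{j=0}^mt^je_j(L)$.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\subsection{A sub-QCQP is inexact only on flat pieces}

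We use a theorem of Asplund \cite{Asplund}. Let $E$ be a compact convex set,
and suppose that $z\in E$ is not the center of a $(\kappa+1)$-dimensional ball
contained in $E$. Then $z$ is a limit of points that lie in exposed faces of
$E$ of dimension at most $\kappa$. Here an exposed face is the set of
maximizers over $E$ of a linear function, which may be zero.

\begin{lemma}\label{lem:flat}
Let $\kappa\ge0$, let sub-QCQP $p\ge1$ be $\kappa$-exact, and suppose that
$\eta^p(\bar y)<\zeta^p(\bar y)$. Then there is a linear subspace
$V\subset\R^m$ of dimension $\kappa+1$ such that $\eta^p$ is finite and affine
on a neighborhood of $\bar y$ in $\bar y+V$.
\end{lemma}

\begin{proof}
Suppose that there is no such $V$. Fix $\bar v>\max\{v:(y,v)\in Z^p\}$, and
let
\[
E=\{(y,v):\eta^p(y)\le v\le\bar v\},\qquad z=(\bar y,\eta^p(\bar y)).
\]
A ball in $E$ with center $z$ contains no vertical segment. It is therefore
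the graph of an affine function that majorizes $\eta^p$ and agrees with it at
$\bar y$. By convexity, the two functions agree on the whole projection of the
ball. Hence such a ball has dimension at most $\kappa$.

By Asplund's theorem, $z=\lim_j(y_j,v_j)$, where $(y_j,v_j)$ lies in an
exposed face $F_j$ with $\dim F_j\le\kappa$. Fix $j$ so large that
$v_j<\bar v$. Let $F_j$ be the set of maximizers of $\lambda^Ty-\beta v$, and
let $G$ be its projection to $\R^m$. Since $v_j<\bar v$, we have $\beta\ge0$.

If $\beta>0$, normalize $\beta=1$ and choose $M\in\R^{\kappa\times m}$
injective on the affine hull of $G$. If $\beta=0$, then $F_j$ contains
vertical segments, so $\dim G\le\kappa-1$. Moreover, $G$ is the set of
maximizers of $\lambda^Ty$ on $K^p$. In this case let $M$ consist of the row
$\lambda^T$ and of $\kappa-1$ further rows that are jointly injective on the
affine hull of $G$.

In both cases, problem \eqref{eq:test2} over $Z^p$ with $\delta=My_j$ has the
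unique solution $(y_j,\eta^p(y_j))$. By $\kappa$-exactness this point belongs
to $S^p$. Hence $\zeta^p(y_j)\le v_j$. Lower semicontinuity gives
$\zeta^p(\bar y)\le\eta^p(\bar y)$, a contradiction.
\end{proof}

If $\kappa\ge m$, the lemma gives $\zeta^p=\eta^p$ for all $p\ge1$, and
\eqref{eq:alloc} gives $\NC=\emptyset$. In the rest of the proof we assume
$1\le\kappa<m$.

\subsection{An inequality for sums of convex functions}

The next result is the central estimate of the paper.

\begin{proposition}\label{prop:key}
Let $\varphi_0,\ldots,\varphi_{\hat p}$ be convex functions on $\R^m$ with
Lipschitz gradients. Assume that $\varphi_0$ is strongly convex and that, for
$p\ge1$, the range of $\nabla\varphi_p$ lies in a ball of radius $r$. Put
$h=\sum_{p=0}^{\hat p}\varphi_p$ and, for almost every $\gamma$,
\[
L_p(\gamma)=\nabla^2\varphi_p(\lambda)\,\nabla^2h(\lambda)^{-1},
\qquad\text{where }\lambda=(\nabla h)^{-1}(\gamma).
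\]
Then, for every $\bar\gamma\in\R^m$, $\sigma>0$ and $1\le\kappa<m$,
\begin{equation}\label{eq:key}
\sum_{p=1}^{\hat p}\E\,e_{\kappa+1}\bigl(L_p(\bar\gamma+\sigma g)\bigr)
\le m\left(\frac{224\,m^{3/2}}{\kappa^2}\cdot\frac r\sigma\right)^\kappa .
\end{equation}
\end{proposition}

The map $\nabla h$ is a bi-Lipschitz bijection of $\R^m$. Write
$H_p=\nabla^2\varphi_p$ and $H=\nabla^2h$. Since $L_p$ is similar to
$H^{-1/2}H_pH^{-1/2}$,
\begin{equation}\label{eq:trace}
\text{the eigenvalues of $L_p$ lie in $[0,1]$,}\qquad
\sum_{p=1}^{\hat p}\tr L_p\le m.
\end{equation}

We make three reductions. Dividing all functions by $\sigma$, we may assume
$\sigma=1$. Moving linear terms from $\varphi_p$ to $\varphi_0$, we may assume
$\|\nabla\varphi_p\|\le r$ for $p\ge1$. Finally, let
$\rho(x)=(2\pi)^{-m/2}\exp(-x^Tx/2)$. The left-hand side of \eqref{eq:key}
equals
\[
\sum_{p\ge1}\int\rho(\nabla h(\lambda)-\bar\gamma)\,
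e_{\kappa+1}(H_pH^{-1})\det H\,d\lambda ,
\]
and the integrands are nonnegative. Mollification preserves the hypotheses,
and the gradients and Hessians of the mollified functions converge almost
everywhere. By Fatou's lemma, we may assume that all $\varphi_p$ are smooth.

Then $y_p=\nabla\varphi_p\circ(\nabla h)^{-1}$ is a smooth map with Jacobian
matrix $L_p$, and $\|y_p\|\le r$ for $p\ge1$.

\begin{lemma}\label{lem:morse}
For $p\ge1$, $s>0$ and $a\in\R^m$,
\[
0\le\int\rho(\gamma-a-sy_p)\,\bigl(1-\det(I-sL_p)\bigr)\,d\gamma
\le s\int\rho(\gamma-a-sy_p)\,\tr L_p\,d\gamma .
\]
\end{lemma}

\begin{proof}
Let $\Phi(\gamma)=\gamma-sy_p(\gamma)$. Its Jacobian determinant is
$J=\det(I-sL_p)$. Put $w(\gamma)=\rho(\Phi(\gamma)-a)$. All integrals below
converge because $y_p$ and $J$ are bounded. For $z\in\R^m$, consider
\[
\psi_z(\lambda)=h(\lambda)-s\varphi_p(\lambda)-z^T\lambda .
\]
This function tends to $+\infty$ at infinity, because $h$ is strongly convex
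and $\varphi_p$ is Lipschitz. A point $\lambda$ is critical if and only if
$\gamma=\nabla h(\lambda)$ satisfies $\Phi(\gamma)=z$, so the critical set is
compact. The Hessian of $\psi_z$ is $H-sH_p$. It is nonsingular exactly when
$J\ne0$, and its index is the number of eigenvalues of $L_p$ that exceed
$1/s$.

By Sard's theorem, for almost every $z$ the function $\psi_z$ is a Morse
function with finitely many critical points. Let $c_j(z)$ be the number of
those of index $j$. Since $\R^m$ is contractible, the Morse inequalities
\cite[\S\S3, 5]{Milnor} give
\[
c_0\ge1,\qquad c_1-c_0\ge-1,\qquad\sum_{j=0}^m(-1)^jc_j=1 .
\]
Therefore
\begin{equation}\label{eq:morse}
0\le\sum_{j\ge2}(-1)^jc_j=1-c_0+c_1\le c_1 .
\end{equation}
Let $\Omega_j$ be the set of $\gamma$ at which $J\ne0$ and the index is $j$,
and let $\Omega'$ be the complement of $\Omega_0\cup\Omega_1$. The area
formula gives
\[
\int_{\Omega_j}wJ\,d\gamma=(-1)^j\int\rho(z-a)\,c_j(z)\,dz .
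\]
Together with \eqref{eq:morse}, this yields
\begin{equation}\label{eq:morse2}
0\le\int_{\Omega'}wJ\le\int_{\Omega_1}w|J| .
\end{equation}
Now write
\[
\int w(1-J)=\int_{\Omega_0}w(1-J)+\int_{\Omega_1}w(1+|J|)
+\int_{\Omega'}w-\int_{\Omega'}wJ .
\]
Since $J\le1$ on $\Omega_0$, this is nonnegative by \eqref{eq:morse2}.

For the upper bound, \eqref{eq:morse2} allows us to drop the last term. Let
$\mu_1\ge\cdots\ge\mu_m\ge0$ be the eigenvalues of $L_p$. On $\Omega_0$ we
have $1-J=1-\prod_i(1-s\mu_i)\le s\tr L_p$. On $\Omega_1$ we have
$1+|J|\le1+(s\mu_1-1)\le s\tr L_p$. On $\Omega'$ we have
$1\le s\mu_1\le s\tr L_p$. This proves the upper bound.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
For $t\in\C$, put
\[
q_p(\gamma,t)=\frac{\det(I+tL_p(\gamma))-1}{t}
=\sum_{j=1}^mt^{j-1}e_j(L_p(\gamma)).
\]
This polynomial has bounded nonnegative coefficients. Regard $\rho$ as an
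entire function on $\C^m$, and define
\begin{align*}
F_a(t)&=\frac1m\sum_{p\ge1}\int\rho(\gamma-a+ty_p(\gamma))\,q_p(\gamma,t)\,d\gamma
&&(a\in\R^m,\ t\in\C),\\
A(t)&=\sup_{a\in\R^m}\ \frac1m\sum_{p\ge1}\int\rho(\gamma-a)\,q_p(\gamma,t)\,d\gamma
&&(t>0).
\end{align*}
Each $F_a$ is entire and $A(t)$ is finite. We may assume $A>0$, since
otherwise there is nothing to prove. As $q_p$ has degree less than $m$,
\begin{equation}\label{eq:degree}
A(t')\le(t'/t)^mA(t)\qquad(0<t\le t').
\end{equation}

\emph{Step 1: comparison of $F_a$ and $A$.}
For $b>0$, let $\theta=b/\sqrt m$, and let $\rho_b$ be the centered Gaussian
density with covariance $(1+\theta)I$. It is an average of translates of
$\rho$ with respect to a probability measure. For real vectors $x,w$ with
$\|w\|\le b$, we have $\|x+w\|^2\ge\|x\|^2/(1+\theta)-b^2/\theta$. Hence
\begin{equation}\label{eq:gauss}
\rho(x+w)\le(1+\theta)^{m/2}e^{b^2/(2\theta)}\rho_b(x)
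\le e^{\sqrt m\,b}\rho_b(x).
\end{equation}
Put $\ell=\sqrt m\,r$. We claim that
\begin{align}
|F_a(-s)|&\le e^{\ell s}&&(s>0),\label{eq:F1}\\
|F_a(t)|&\le e^{\ell|t|+r^2|t|^2/2}A(|t|)&&(t\in\C,\ t\ne0),\label{eq:F2}\\
A(t)&\le e^{\ell t}\sup_aF_a(t)&&(t>0).\label{eq:F3}
\end{align}
By Lemma~\ref{lem:morse}, \eqref{eq:gauss} and \eqref{eq:trace},
\[
0\le F_a(-s)\le\frac{e^{\ell s}}m\int\rho_{rs}(\gamma-a)\sum_{p\ge1}\tr L_p\,d\gamma
\le e^{\ell s},
\]
which is \eqref{eq:F1}. This is where the number of summands disappears. For
\eqref{eq:F2}, use $|\rho(x+iw)|=\rho(x)e^{\|w\|^2/2}$ and
$|q_p(\gamma,t)|\le q_p(\gamma,|t|)$. Then apply \eqref{eq:gauss} with
$b=r|t|$ and write $\rho_b$ as an average of translates of $\rho$. For
\eqref{eq:F3}, apply \eqref{eq:gauss} in the form
$\rho(\gamma-a)\le e^{\ell t}\rho_{rt}(\gamma-a+ty_p)$ and average over
translates again.

\emph{Step 2: from the negative to the positive axis.}
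Let $T=\sqrt m/r$ and $G_a(t)=e^{\ell t}F_a(t)$. By \eqref{eq:F1},
$|G_a|\le1$ on $[-T,0]$. Since $\ell T=r^2T^2=m$, \eqref{eq:F2} gives
$|G_a|\le e^{5m/2}A(T)$ on the circle $|t|=T$. On the slit disc
$\{|t|<T\}\setminus(-T,0]$, the function
\[
\omega(t)=\frac4\pi\,\mathrm{Re}\,\arctan\sqrt{t/T}
\]
is bounded and harmonic. Except at the point $-T$, its boundary values are $0$
on the slit and $1$ on the circle. The two-constants theorem
\cite[Section~4.3]{Ransford}, which is the maximum principle for the
subharmonic function $\log|G_a|$, gives
$|G_a(t)|\le(e^{5m/2}A(T))^{\omega(t)}$. By \eqref{eq:F3},
\begin{equation}\label{eq:two}
A(t)\le\bigl(e^{5m/2}A(T)\bigr)^{\omega(t)}\qquad(0<t<T).
\end{equation}

\emph{Step 3: elimination of $A(T)$.}
At $t_1=T\tan^2(\pi/8)>T/6$ we have $\omega(t_1)=1/2$. By \eqref{eq:degree}
and \eqref{eq:two},
\[
A(T)\le6^mA(t_1)\le6^m\bigl(e^{5m/2}A(T)\bigr)^{1/2}.
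\]
Since $A(T)$ is finite, $e^{5m/2}A(T)\le36^me^{5m}\le e^{8.6m}$. Substituting
this into \eqref{eq:two} and using $\arctan x\le x$, we obtain
\[
A(t)\le\exp\bigl(11\,m\sqrt{t/T}\bigr)\qquad(0<t<T).
\]
The left-hand side of \eqref{eq:key} is at most $mt^{-\kappa}A(t)$ for every
$t>0$. Choose $t=T(2\kappa/(11m))^2<T$. Then
\[
mt^{-\kappa}A(t)\le m\left(\frac{121e^2}{4}\cdot\frac{m^{3/2}r}{\kappa^2}\right)^\kappa ,
\]
and $121e^2/4<224$.
\end{proof}

\subsection{Completion of the proof}

We regularize the allocation problem \eqref{eq:alloc}. We also break ties
between sub-QCQPs by a random linear term, in the spirit of \cite{UB}. Both
modifications vanish in the limit.

Let $\gamma=\bar\gamma+\sigma g$. For $0<\eps<1$ and $0\le p\le\hat p$, put
\[
h_p(\lambda)=\max_y\left\{\lambda^Ty-\eta^p(y)-\tfrac\eps2\|y\|^2\right\}.
\]
This is a convex function. Its gradient is the unique maximizer and is
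$(1/\eps)$-Lipschitz. Let $c=(c^1,\ldots,c^{\hat p})$ be uniformly distributed
on $[-\sqrt\eps,\sqrt\eps]^{m\hat p}$, independently of $\gamma$. For each
$c$, the functions
\[
\varphi_0(\lambda)=h_0(\lambda)+\tfrac\eps2\|\lambda\|^2,\qquad
\varphi_p(\lambda)=h_p(\lambda+c^p)\quad(p\ge1)
\]
satisfy the hypotheses of Proposition~\ref{prop:key}, because
$\nabla\varphi_p\in K^p$ for $p\ge1$. Let $\lambda=\lambda(\gamma,c)$ solve
$\sum_p\nabla\varphi_p(\lambda)=\gamma$. With $c^0=0$, put
$y^p=\nabla h_p(\lambda+c^p)$ and $\xi=\eps\lambda$. These vectors minimize
\begin{equation}\label{eq:reg}
\sum_{p=0}^{\hat p}\left(\eta^p(y^p)-(c^p)^Ty^p+\tfrac\eps2\|y^p\|^2\right)
+\frac{\|\xi\|^2}{2\eps}
\quad\text{subject to}\quad\xi+\sum_{p=0}^{\hat p}y^p=\gamma ,
\end{equation}
with Lagrange multiplier $\lambda$. Let $\mathcal B_\eps$ be the event that
$\eta^p(y^p)<\zeta^p(y^p)$ for some $p\ge1$.

\emph{Step 1: inexactness survives regularization.}
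Fix $\gamma\in\NC$. We claim that $\mathcal B_\eps$ occurs for every $c$ once
$\eps$ is small enough. Otherwise, by (I), there is a sequence of pairs
$(\eps,c)$ with $\eps\to0$ along which $\eta^p(y^p)=\zeta^p(y^p)$ for all
$p\ge0$. In \eqref{eq:reg}, compare the minimizer with an optimal allocation
for $\eta(\gamma)$ and $\xi=0$. Since $y^1,\ldots,y^{\hat p}$ are bounded,
this gives
\[
\sum_{p=0}^{\hat p}\zeta^p(y^p)+\frac{\|\xi\|^2}{2\eps}\le\eta(\gamma)+O(\sqrt\eps).
\]
The functions $\zeta^p$ are bounded below. Hence $\xi\to0$, and $y^0$ is
bounded as well. Passing to a convergent subsequence and using lower
semicontinuity, we get $\zeta(\gamma)\le\eta(\gamma)$, a contradiction. By
Fatou's lemma,
\begin{equation}\label{eq:step1}
\Prob\{\gamma\in\NC\}\le\liminf_{\eps\to0}\Prob(\mathcal B_\eps).
\end{equation}

\emph{Step 2: ties are rare.}
The map $(\lambda,c)\mapsto(\gamma,c)$ is bi-Lipschitz. By Rademacher's
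theorem, for almost every $(\gamma,c)$ all the maps $\nabla\varphi_p$ are
differentiable at $\lambda$. Let $H_p$ be their derivatives and
$H=\sum_{p\ge0}H_p$. For $p\ge1$, implicit differentiation gives
$\partial\lambda/\partial c^p=-H^{-1}H_p$, and so
\[
D_p:=\frac{\partial y^p}{\partial c^p}=H_p-H_pH^{-1}H_p .
\]
This matrix is positive semidefinite because $H\succeq H_p\succeq O$. Each
coordinate of $y^p$ is Lipschitz in $c$ and ranges over an interval of length
at most $2r$. Integrating the $k$th diagonal entry of $D_p$ with respect to
$c^p_k$, we obtain $\E\tr D_p\le mr/\sqrt\eps$. By Markov's inequality,
\begin{equation}\label{eq:ties}
\eps\tr D_p\le\eps^{1/4}\qquad(1\le p\le\hat p)
\end{equation}
holds outside an event of probability at most $\hat p\,mr\eps^{1/4}$.

\emph{Step 3: a flat piece gives $\kappa+1$ large eigenvalues.}
Suppose that \eqref{eq:ties} holds and that $\eta^p(y^p)<\zeta^p(y^p)$. Let
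$V$ be the subspace given by Lemma~\ref{lem:flat} at $y^p$. The vector
$\lambda+c^p-\eps y^p$ is a subgradient of $\eta^p$ at $y^p$. Since $\eta^p$
is affine near $y^p$ in $y^p+V$, it is also a subgradient at $y^p+w$ for all
small $w\in V$. This means that
\[
\nabla h_p(\lambda+c^p+\eps w)=y^p+w .
\]
Hence $H_pw=w/\eps$ for $w\in V$. For every unit vector $w\in V$, it follows
that
\[
w^TH_p^{1/2}H^{-1}H_p^{1/2}w=\eps^{-1}w^TH^{-1}w=1-\eps\,w^TD_pw\ge1-\eps^{1/4}.
\]
The positive semidefinite matrix $H_p^{1/2}H^{-1}H_p^{1/2}$ has the same
eigenvalues as $L_p$. Therefore $\kappa+1$ eigenvalues of $L_p$ are at least
$1-\eps^{1/4}$, and $e_{\kappa+1}(L_p)\ge(1-\eps^{1/4})^{\kappa+1}$. We
conclude that
\[
\Prob(\mathcal B_\eps)\le\hat p\,mr\eps^{1/4}
+(1-\eps^{1/4})^{-\kappa-1}\sum_{p=1}^{\hat p}\E\,e_{\kappa+1}(L_p).
\]
Apply Proposition~\ref{prop:key} for each fixed $c$, and let $\eps\to0$.
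Together with \eqref{eq:step1}, this proves \eqref{eq:main}. \qed

\begin{corollary}\label{cor:ball}
Under the assumptions of Theorem~\ref{thm:main}, every Euclidean ball
$W\subset\R^m$ of radius $R$ satisfies
\[
\frac{\vol(\NC\cap W)}{\vol(W)}\le
11\,m\left(\frac{224\,m^{5/2}}{\kappa^2}\cdot\frac rR\right)^\kappa .
\]
\end{corollary}

\begin{proof}
Let $\bar\gamma$ be the center of $W$, and put $\sigma=R/m$. The concentric
ball $W'$ of radius $R\sqrt{1+2/m}$ has volume at most $e\vol(W)$. For
$x\in W$, the event $\{g^T(x-\bar\gamma)\ge0,\ \|g\|^2\le2m\}$ has probability
at least $1/4$, by symmetry and Markov's inequality. On this event
$x-\sigma g\in W'$. Integrating over $x\in\NC\cap W$ gives
\[
\tfrac14\vol(\NC\cap W)\le\int_{W'}\Prob\{z+\sigma g\in\NC\}\,dz .
\]
Now apply \eqref{eq:main} and $4e<11$.
\end{proof}

\section{Eligible classes of sub-QCQPs}\label{sec:classes}

When the coupling constraints are of type $\le$, Assumption (I) holds for
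classes (a) and (b) and for their horizontal connections
\cite[Sections~4.1 and~4.2]{KKA}. Adding a ball constraint keeps a problem in
either class. We now give two sources of $\kappa$-exactness and then show that
it is necessary.

\subsection{Sub-QCQPs with few active local constraints}

The following is the standard rank argument of \cite{Barvinok,HP,Pataki},
applied to \eqref{eq:test}.

\begin{proposition}\label{prop:rank}
Suppose that at most $\nu$ local constraints, including equalities, are active
at any point of $\XC^p$. Then, for arbitrary $B^p_0,\ldots,B^p_m$, sub-QCQP
$p$ is $\kappa$-exact whenever $\kappa+\nu\le2$ in the real case, or
$\kappa+\nu\le3$ in the complex case. With a rank bound $d$ in place of one,
the conditions are $\kappa+\nu<(d+1)(d+2)/2$ and $\kappa+\nu<(d+1)^2$,
respectively.
\end{proposition}

\begin{proof}
If the SDPR of \eqref{eq:test} is feasible, it has an optimal solution $X$
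that is an extreme point of its feasible set. Suppose that $X$ has rank at
least $d+1$. The symmetric or Hermitian matrices whose range lies in that of
$X$ then form a real vector space of dimension greater than $\kappa+\nu$. Some
nonzero $\Delta$ in this space is annihilated by all active constraints. Both
$X+t\Delta$ and $X-t\Delta$ are feasible for small $t>0$, a contradiction.
\end{proof}

In particular, Theorem~\ref{thm:main} applies to any mixture of the following
sub-QCQPs, with $\kappa$ the smallest value that occurs.
\begin{center}
\begin{tabular}{|l|l|c|}
\hline
Local feasible set & Objective and coupling functions & $\kappa$\\
\hline
real sphere or ball & quadratic forms & 1\\
complex sphere or ball & Hermitian forms & 2\\
complex sphere or ball & Hermitian forms plus linear terms & 1\\
$Y\in\R^{n\times d}$, $\|Y\|_F\le1$ & $\tr(Y^TBY)$ & $(d+1)(d+2)/2-2$\\
\hline
\end{tabular}
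\end{center}
The first row includes linear functions of a rotation of $\R^2$ or $\R^3$,
which are quadratic forms on the unit sphere of $\R^2$ or $\R^4$.

For a generic objective, solving the SDPR directly produces a solution of the
QCQP.

\begin{corollary}\label{cor:recover}
Suppose that sub-QCQP $0$ is absent and that the others satisfy (II) by virtue
of Proposition~\ref{prop:rank}. Let $(B^1_0,\ldots,B^{\hat p}_0)$ have any
probability density and be independent of $\gamma=\bar\gamma+\sigma g$.
Outside an event whose probability is at most the bound in \eqref{eq:main},
SDPR \eqref{eq:SDPR} is either infeasible or has a unique optimal solution, in
which every $X^p$ has rank at most one.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:main} applies to every realization of the objective. If the
SDPR is feasible and exact, an optimal solution of \eqref{eq:QCQP} lifts to an
optimal solution of \eqref{eq:SDPR}. Almost every linear function has a unique
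minimizer on a nonempty compact convex set.
\end{proof}

\subsection{Subproblems with connected sets of minimizers}

In the setting of Remark~\ref{rem:general}, $1$-exactness follows from a
topological condition.

\begin{proposition}
Let $S\subset\R^m\times\R$ be compact and $Z=\conv S$. Suppose that the set of
minimizers of $v-\lambda^Ty$ over $S$ is connected for every $\lambda$. Then
the pair $(S,Z)$ is $1$-exact.
\end{proposition}

\begin{proof}
Let $M$ be a row vector. The values of $My$ on $Z$ form a compact interval,
and the claim is clear if this interval is a point. Let $\delta$ be an
interior point. Problem \eqref{eq:test2} over $Z$ then has a Lagrange
multiplier $\mu$. Its solution is a convex combination of minimizers of
$v-\lambda^Ty-\mu My$ over $S$. By connectedness, one such minimizer satisfies
$My=\delta$, and it has the same objective value. The equality of the two
values extends to the endpoints of the interval. Indeed, the value over $S$ is
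lower semicontinuous in $\delta$, while the value over $Z$ is convex and hence
upper semicontinuous on the interval.
\end{proof}

Thus a separable problem whose Lagrangian subproblems have connected solution
sets has zero duality gap with probability at least $1-224\,m^{5/2}r/\sigma$.

\subsection{Necessity: proof of Theorem~\ref{thm:converse}}

Choose $\lambda$, $M$ and $\delta$ that violate $(\kappa+1)$-exactness, and
replace $(f_0,f)$ by $(f_0-\lambda^Tf,Mf)$. The new sub-QCQP is still
$\kappa$-exact and has $m=\kappa+1$. Denote its value functions by $\zeta_*$
and $\eta_*$, and the domain of $\eta_*$ by $K$. Then
$\eta_*(\delta)<\zeta_*(\delta)$. By Lemma~\ref{lem:flat}, $\eta_*$ is finite
and affine on a neighborhood of $\delta$ in $\R^m$. Since $\zeta_*$ is lower
semicontinuous, there is $\alpha>0$ such that
\begin{equation}\label{eq:hole}
\eta_*(y)<\zeta_*(y)\qquad\text{whenever }\|y-\delta\|\le2\alpha .
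\end{equation}
Choose a unit vector $a$ such that $a^Ty$ has a unique maximizer $y_+$ and a
unique minimizer $y_-$ on $K$. Almost every $a$ has this property. The ball in
\eqref{eq:hole} lies in $K$, so $w=y_+-y_-$ satisfies $\|w\|\ge4\alpha$.

Let $\hat p=\lceil\sigma\rceil$. Connect $\hat p$ copies of the sub-QCQP
through equality constraints, and give the $p$th copy the objective
$f_0+\Lambda p\,a^Tf$, where $\Lambda>0$ will be large. For $1\le q\le\hat p$
and $\|z-\delta\|\le\alpha$, consider
\begin{equation}\label{eq:chain}
\gamma=(q-1)y_++z+(\hat p-q)y_- .
\end{equation}
It has the feasible allocation $\bar y^p=y_+$ for $p<q$, $\bar y^q=z$, and
$\bar y^p=y_-$ for $p>q$. Let $(y^p)$ be any optimal allocation for
$\eta(\gamma)$. Since $\sum_py^p=\sum_p\bar y^p$, comparing the two objective
values gives
\[
\sum_{p\ne q}(p-q)\,a^T(y^p-\bar y^p)\le
\frac{\hat p}{\Lambda}\Bigl(\sup_K\eta_*-\inf_K\eta_*\Bigr).
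\]
Every term on the left is nonnegative, and $\eta_*$ is bounded on $K$. By the
uniqueness of $y_\pm$, we have $y^p\to\bar y^p$ for $p\ne q$ as
$\Lambda\to\infty$, uniformly in $q$, $z$ and the optimal allocation. For
large $\Lambda$ it follows that $\|y^q-z\|\le\alpha$. Hence
$\eta_*(y^q)<\zeta_*(y^q)$ by \eqref{eq:hole}.

If $\zeta(\gamma)=\eta(\gamma)$, an optimal allocation for $\zeta(\gamma)$
would be optimal for $\eta(\gamma)$ and would satisfy
$\eta_*(y^p)=\zeta_*(y^p)$ for all $p$. We have just excluded this. Thus all
points \eqref{eq:chain} belong to $\NC$.

These points form $\hat p\ge\sigma$ disjoint balls of radius $\alpha$. They
lie within distance $\sigma(\|w\|+\alpha)$ of the center $\bar\gamma$ of the
first ball. If $b_\alpha$ is the volume of one ball, then
\[
\Prob\{\bar\gamma+\sigma g\in\NC\}\ge
\sigma\,b_\alpha\,(2\pi\sigma^2)^{-(\kappa+1)/2}e^{-(\|w\|+\alpha)^2/2}
=c_0\,\sigma^{-\kappa},
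\]
where $c_0>0$ does not depend on $\sigma$. \qed

\section{Examples}\label{sec:examples}

The first example makes the lower bound explicit. The second applies
Theorem~\ref{thm:main} to a problem outside classes (a)--(c).

\begin{example}\label{ex:chain}
Let each $U^p$ be the unit sphere of $\R^2$ or $\C^2$, and put
\[
f^p(u)=(u_1^2-u_2^2,\ 2u_1u_2)\quad\text{or}\quad
f^p(u)=\bigl(|u_1|^2-|u_2|^2,\ 2\,\mathrm{Re}\,\bar u_1u_2,\
2\,\mathrm{Im}\,\bar u_1u_2\bigr),
\]
respectively. Here $\kappa=1$ or $2$, $m=\kappa+1$ and $r=1$. The set
$f^p(U^p)$ is the unit sphere of $\R^m$, and $K^p$ is the unit ball. Take
$f^p_0=pf^p_1$, equality constraints, and no sub-QCQP $0$.

Let $a=(1,0,\ldots,0)$. For $\gamma=(2q-\hat p-1)a+z$ with $1\le q\le\hat p$
and $\|z\|<1$, the only optimal allocation of the SDPR is
$(a,\ldots,a,z,-a,\ldots,-a)$, with $z$ in position $q$. No feasible point of
the QCQP realizes it. Hence $\NC$ contains a chain of $\hat p$ open unit
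balls. Let $\bar\gamma=0$, and let $\hat p\to\infty$ and then
$\sigma\to\infty$. The probability of this chain is asymptotically
\[
\frac{\sqrt{\pi/8}}{\sigma}\quad\text{in the real case},\qquad
\frac1{3\sigma^2}\quad\text{in the complex case}.
\]

Now take $n$ copies of this problem with disjoint sets of coupling
constraints, so that $m=n(\kappa+1)$ and still $r=1$. The copies fail
independently. For the probability of inexactness to stay below $1/2$,
$\sigma$ must therefore be at least of order $m^{1/\kappa}$. Some polynomial
dependence on $m$ in \eqref{eq:main} is unavoidable.
\end{example}

\begin{example}
Suppose that $\hat p$ transmitters choose beamforming vectors
$u^p\in\C^{n^p}$ with $\|u^p\|\le1$. At each of $m$ receivers, the total
received power is bounded from above or below:
\[
\min\left\{\sum_{p=1}^{\hat p}(u^p)^*B^p_0u^p:\ \|u^p\|\le1,\
\sum_{p=1}^{\hat p}|(a^p_k)^*u^p|^2\trianglelefteq_k\gamma_k\ (1\le k\le m)\right\}.
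\]
The Hermitian matrices $B^p_0$ are arbitrary, and so are the channel vectors,
subject to $\|a^p_k\|\le1$. The rank bound of \cite{HP} guarantees exactness
for all such data only when $m\le2$.

Each sub-QCQP is $2$-exact and $f^p(U^p)\subset[0,1]^m$, so we may take
$r=\sqrt m/2$. For every $m$ and $\hat p$, Theorem~\ref{thm:main} gives
\[
\Prob\{\bar\gamma+\sigma g\in\NC\}\le\frac{784\,m^5}{\sigma^2}.
\]
If the thresholds $\bar\gamma_k$ are proportional to $\hat p$ and the noise is
a fixed fraction of that scale, the SDPR is exact with probability
$1-O(m^5/\hat p^2)$. No statistical model of the channels is needed.
\end{example}

\section{Concluding remarks}\label{sec:conclusion}

A horizontal connection is exact for all right-hand sides when its sub-QCQPs
stay exact under all $m$ coupling constraints \cite{KKA}. We have determined
what remains true when they stay exact under only $\kappa$ constraints. For
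fixed $m$, the inexact right-hand sides have density $O((r/R)^\kappa)$ in
every ball of radius $R$, regardless of the number of sub-QCQPs. The exponent
cannot be improved for any sub-QCQP that is not $(\kappa+1)$-exact.

The result requires bounded sub-QCQPs with $\kappa\ge1$. For instance, real
trust-region sub-QCQPs with linear terms are in general only $0$-exact, and
Theorem~\ref{thm:converse} shows that no bound of this kind holds for them.
The optimal dependence on $m$ remains open. For $\kappa=1$, the ratio
$\sigma/r$ needed for exactness with probability $1/2$ is at least of order
$m$ and at most of order $m^{5/2}$.

\end{document}
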